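# Deep Neural Networks with Many Outputs Achieve Feature Learning Consistency at the Optimal Rate from Fewer Samples than Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the features in the hidden layers of a deep neural network (DNN) be estimated consistently when the network has more weights than there are observations? Kim, Sun and Liang (2026) obtain a positive answer when the number of neurons is sublinear in the sample size, but they assume an identifiability margin and a contraction property. We answer the question without either assumption for random tanh-type networks of any fixed depth on Gaussian inputs. Suppose the widths are of order $d$, there are $q=O(d)$ outputs, and $n\le d^2$. Then the smallest achievable operator-norm error for the weight matrices is $\min\{1,d/\sqrt{nq}\}$, up to logarithmic factors. With a proportionally wide output layer, nearly linearly many samples recover every layer, although there are of order $d^2$ weights. With a scalar output, no estimator is consistent in this regime, even for a leading feature with a large eigengap. The key step shows that a suitable second derivative of the output isolates each hidden neuron, at any depth.

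## 1 Introduction

Much of the success of deep learning is attributed to the features formed in hidden layers. Following Radhakrishnan et al. (2024), we call the eigenvectors of $W_l^\top W_l$ the *neural features* of layer $l$, where $W_l$ is its weight matrix. Estimating them calls for accuracy in operator norm, which is much weaker than accuracy in Frobenius norm. It might therefore be attainable in over-parameterized networks.

Kim, Sun and Liang (2026) develop this idea for *sublinear* DNNs, whose input dimension, output dimension and number of neurons are $o(n)$. They obtain operator-norm consistency at a rate that is at best $\sqrt{d/n}$ for width $d$. Their theorem assumes that the population likelihood separates parameters in operator norm and that a stochastic EM map is a contraction. Neither property is verified for a network of growing width. This leaves a basic question: *when do input–output data determine the features of every layer of an over-parameterized DNN?*

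We answer it for the standard model of a dense random network. With $q$ outputs and $n\le d^2$, the optimal error is $\min\{1,\epsilon_n\}$ up to logarithmic factors, where

$$\epsilon_n=\frac{d}{\sqrt{nq}}\asymp\Big(\frac{\text{number of weights}}{\text{samples}\times\text{outputs}}\Big)^{1/2}.\tag{1}$$

When $q\asymp d$, the sublinear condition and the rate $\sqrt{d/n}$ are correct up to logarithms. For polynomially narrower output layers, sublinearity is not sufficient. The upper bound is attained by a moment estimator, and also by a draw from the Gibbs law of least squares with matching weight decay.

Counting parameters does not prove the upper bound, for two reasons. A small prediction error need not identify the hidden layers. Also, a Frobenius error of the parametric order $\sqrt d\,\epsilon_n$ never tends to zero when $n\le d^2$. We first locate all neurons from one moment tensor. We then use them to measure the connections, controlling the errors directly in operator norm.

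**Related Works.** Moment tensors were used to learn one hidden layer by Janzamin et al. (2015) and Zhong et al. (2017). Fefferman (1994) proved that generic deep tanh networks are identifiable from the whole input–output map. Grohs and Trödler (2026) obtain stability from about twice as many sample points as parameters.

The closest method is that of Fornasier et al. (2019) and Fiedler et al. (2021). They decompose the Hessians of a deep network into *entangled weights*, which are products of successive layers, and we borrow this idea. The procedure of Fiedler et al. uses of order $d^3$ chosen queries, and its layer assignment and final reconstruction are heuristic. Arora et al. (2014) learn deep random generative networks that are sparse.

For dense random networks with one output, Camilli et al. (2025) prove the conjecture of Cui et al. (2023) that $n\asymp d$ samples reduce the network to a generalized linear model. Our Lemma A1 is a linearization of this Gaussian-equivalence type. Barbier et al. (2025) predict by the replica method that hidden weights become learnable at $n\asymp d^2$. The benefit of many outputs is known in multi-task learning, for average prediction risk (Baxter, 2000) and for linear representations (Tripuraneni et al., 2021). We know of no earlier unconditional recovery of all layers of a dense nonlinear DNN from fewer samples than weights.

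## 2 DNN and Its Shallow Surrogate

Fix a depth $h\ge1$, a constant $K\ge2$ and a noise level $\sigma>0$. The widths satisfy $d/K\le d_l\le Kd$ for $0\le l\le h$, and $1\le q=d_{h+1}\le Kd$. We observe $n$ independent copies of $(x,y)$, where

$$X_0=x,\qquad Z_l=W_lX_{l-1},\qquad X_l=\Psi(Z_l)\quad(1\le l\le h),$$
$$y=f_\theta(x)+\sigma e,\qquad f_\theta(x)=W_{h+1}X_h.\tag{2}$$

Here $x$ and $e$ are independent standard Gaussian vectors and $\theta=(W_1,\dots,W_{h+1})$. Let $g\sim N(0,1)$, $\mu_k=\mathbb E\Psi^{(k)}(g)$, $\tau=d^{-1/2}$ and $\gamma=\sqrt{q/d}$.

**Assumption 1.** The activation $\Psi$ is odd and has bounded continuous derivatives of orders one to six. Moreover, $\mathbb E\Psi(g)^2=1$, $\mu:=\mu_1>0$ and $\mu_3\mu_5\ne0$.

Bessel's inequality gives $\mu^2+\mu_3^2/6\le1$, so $\mu<1$. The assumption holds for a suitable multiple of $\tanh(bt)$, for every $b>0$. Indeed, $\Psi'$ then has a positive Fourier transform, so $\mu_{2k+1}$ has sign $(-1)^k$.

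**Assumption 2.** All rows of all weight matrices are independent. The rows of $W_l$ have law $N(0,\Sigma_l/d_{l-1})$, where $K^{-1}I\preceq\Sigma_l\preceq KI$. Also $|\operatorname{tr}\Sigma_1/d_0-1|\le K\tau$, and $\max_{i,j}|(\Sigma_l-I)_{ij}|\le K\tau$ for $l\ge2$.

The choice $\Sigma_l=I$ gives the usual Gaussian network. Spiked covariances are also allowed, and large spikes produce leading features with an eigengap. Our moment estimator does not use the $\Sigma_l$.

Permuting hidden neurons or changing their signs leaves $f_\theta$ unchanged. We therefore measure error by

$$d_{\rm op}(\theta,\theta')=\min_{\Pi}\Big(\sum_{l=1}^{h+1}\|W_l-\Pi_lW_l'\Pi_{l-1}^\top\|^2\Big)^{1/2},$$

where $\|\cdot\|$ is the operator norm, $\Pi_1,\dots,\Pi_h$ are signed permutation matrices, and $\Pi_0,\Pi_{h+1}$ are identities.

*Notation.* Constants $c,C$ depend only on $(h,K,\Psi,\sigma)$, and $d$ exceeds such a constant. We write $\xi\lesssim a$, or $\xi=\tilde O(a)$, if

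$$\|\xi\|_{L^p}\le a\,(p\log d)^C\quad\text{for all }p\ge2.$$

For deterministic $\xi$ this amounts to $|\xi|\le a\log^Cd$. Let $\partial_w$ be the derivative in $x$ along $w$, and let $\partial_w^*=w^\top x-\partial_w$ be its Gaussian adjoint. For a unit vector $w$, $(\partial_w^*)^k1$ is the Hermite polynomial $H_k(w^\top x)$.

There are $N=d_1+\dots+d_h$ hidden neurons, and $z_i$ denotes the pre-activation of neuron $i$. For neuron $i$ in layer $l$, let $w_i^\top$ be its row of $W_l\cdots W_1$, and let $u_i$ be its column of $\sqrt{d_l/q}\,W_{h+1}\cdots W_{l+1}$. Define the known constants

$$r_l=\mu^{l-1},\quad \gamma_l=\mu^{h-l}\sqrt{q/d_l},\quad \beta_l=\gamma_lr_l^2,\quad \kappa_l=\mu_3r_l^3,\quad \lambda_l=\gamma_l\kappa_l,$$

and put $\kappa_0=1$. A neuron inherits the constants of its layer, so we also write $r_i$, $\gamma_i$, and so on.

Appendix A.1 defines a set of *typical* $\theta$ by explicit bounds and shows that it has probability at least $1-d^{-2}$. In Lemmas 1–5, $\theta$ is fixed and typical.

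**Lemma 1 (Shallow surrogate).** *Uniformly over unit vectors $u$ and $w$,*

$$\mathbb E\big[u^\top y\,H_3(w^\top x)\big]=\sum_{i=1}^N\lambda_i\langle u_i,u\rangle\langle w_i,w\rangle^3+\tilde O(\tau).$$

Thus the third Hermite moment of the DNN is close to that of a single hidden layer containing the neurons of all layers.

## 3 Feature Learning Consistency in Sublinear DNNs

In Sections 3.1 and 3.2 we assume $n\le d^2$, so that

$$q^{-1/2}\le\epsilon_n,\qquad \tau\le\gamma\epsilon_n=\sqrt{d/n}.\tag{3}$$

All proofs are in the Appendix.

### 3.1 The Algorithm

Choose a large constant $C_0$ and then a sufficiently larger $C_1$. Put $\eta=\epsilon_n\log^{C_0}d$ and $\Lambda=2h(3K^2)^{2h}$. If $\epsilon_n>\log^{-C_1}d$, the estimator is $\hat\theta=0$. Otherwise it is given by Algorithm 1, and this is the case treated in Lemmas 2–5.

Call a system $(\lambda_i',u_i',w_i')_{i\le N}$ *admissible* if each $\lambda_i'$ is one of the $h$ layer values $\lambda_l$, all $u_i'$ and $w_i'$ are unit vectors, and

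$$\Big\|\sum_iw_i'w_i'^\top\Big\|\le\Lambda,\qquad \max_{i\ne j}|\langle w_i',w_j'\rangle|\le\eta.$$

**Algorithm 1.** Split the sample into two halves.

- **Neuron step.** Let $\mathcal N$ be a product of $1/40$-nets of the unit spheres of $\mathbb R^q$ and $\mathbb R^{d_0}$, with $|\mathcal N|\le81^{q+d_0}$. Divide the first half into $\lceil8\log(d^3|\mathcal N|)\rceil$ equal blocks. Let $\hat T(u,w)$ be the median of the block averages of $u^\top y\,H_3(w^\top x)$. Choose an admissible system $(\hat\lambda_i,\hat u_i,\hat w_i)$ minimizing
$$\max_{(u,w)\in\mathcal N}\Big|\hat T(u,w)-\sum_i\hat\lambda_i\langle\hat u_i,u\rangle\langle\hat w_i,w\rangle^3\Big|.$$

- **Connection step.** Let $\hat\zeta\in\mathbb R^{d_0+N}$ consist of the coordinates of $x$ and the functions $\hat\zeta_i=H_3(\hat w_i^\top x)$. On the second half, compute the sample averages $\hat M$ and $\hat L$ corresponding to
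$$M_{ji}=\mathbb E\big[\hat u_j^\top y\;(\partial^*_{\hat w_j})^2\hat\zeta_i\big],\qquad L=\mathbb E[y\,\hat\zeta^\top].$$
Here $j$ ranges over neurons, and $i$ over inputs and neurons.

- **Assembly step.** Put the inputs in layer $0$. Assign neuron $j$ to the layer $l$ that minimizes $|\hat M_{jj}/\hat\lambda_j-r_l^2\mu_5/\mu_3|$. For $l\le h$, let $\hat W_l$ be the $(l,l-1)$ block of $\hat M$ divided by $\mu_3\beta_l\kappa_{l-1}$. Let $\hat W_{h+1}$ be the layer-$h$ block of $\hat L$ divided by $\kappa_h$. Return $\hat\theta=(\hat W_l)$, or $0$ if the layer sizes are wrong.

### 3.2 Feature Learning Consistency

**Lemma 2 (Every neuron is found).** *With probability at least $1-d^{-3}$, after reordering the fitted system and changing the signs of some pairs $(\hat u_i,\hat w_i)$,*

$$\max_i\big\{\|\hat u_i-u_i\|+\|\hat w_i-w_i\|+|\hat\lambda_i-\lambda_i|/\gamma\big\}\le C\eta.\tag{4}$$

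Bound (4) does not yet give operator-norm accuracy, since the errors of different neurons may align. It also concerns products of weight matrices, and these products may be singular. The next two lemmas remove both obstacles.

**Lemma 3 (Neuron isolation).** *Fix an admissible system satisfying (4), and let $B_j(x)=\partial_{\hat w_j}^2\{\hat u_j^\top f_\theta(x)\}$. Then, uniformly over unit vectors $c\in\mathbb R^N$,*

$$\sum_jc_j\big\{B_j-\beta_j\Psi''(z_j)\big\}\lesssim\gamma\eta.$$

So $B_j$ reproduces a known function of the unobserved neuron $z_j$, with no loss from combining $N$ neurons. Since $M=\mathbb E[B\hat\zeta^\top]$, the connection step behaves as if the hidden layers were observed.

Let $\zeta_i=(\partial_{w_i}^*)^31$. Let $\zeta_{(l)}$ collect these functions over layer $l$, and put $\zeta_{(0)}=x$.

**Lemma 4 (Connections and layer labels).** *For $1\le l\le h$ and every neuron $i$,*

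1. $\|\mathbb E[X_l\zeta_{(l)}^\top]-\kappa_lI\|\lesssim\tau$;
2. $\mathbb E[\Psi''(z_i)\zeta_i]=\mu_5r_i^3+\tilde O(\tau)$;
3. $\|\mathbb E[\Psi''(Z_l)\zeta_{(l-1)}^\top]-\mu_3\kappa_{l-1}W_l\|\lesssim\tau$.

**Lemma 5 (Sampling error).** *For every fixed admissible system, $\|\hat M-M\|+\|\hat L-L\|\lesssim\sqrt{d/n}$.*

**Theorem 1 (Eigenvalue and feature-learning consistency).** *Suppose Assumptions 1 and 2 hold and $n\le d^2$. There is a constant $C$ such that the following hold with $\delta_n=\epsilon_n\log^Cd$. Probabilities are over the weights and the data.*

*(i) With probability at least $1-1/d$,*
$$d_{\rm op}(\hat\theta,\theta)\le\delta_n.$$
*If $\delta_n\le1$, then on this event, after the neurons are aligned, every layer satisfies*
$$\|\hat W_l^\top\hat W_l-W_l^\top W_l\|\le C\delta_n.$$
*Every eigenvalue is therefore estimated within $C\delta_n$. The projector onto a leading eigenspace with eigengap $\Delta$ is estimated within $C\delta_n/\Delta$.*

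*(ii) Let $\tilde\theta$ be drawn from the density in $\theta'$ proportional to*
$$\exp\Big\{-\frac1{2\sigma^2}\sum_{s=1}^n\|y_s-f_{\theta'}(x_s)\|^2-\sum_{l=1}^{h+1}\frac{d_{l-1}}2\|W_l'\Sigma_l^{-1/2}\|_F^2\Big\}.$$
*The conclusions of (i) hold for $\tilde\theta$, with $2\delta_n$ in place of $\delta_n$ and probability at least $1-2/d$.*

When $\Sigma_l=I$, the law in (ii) is the equilibrium of Langevin training with squared loss and ordinary weight decay. For $n>d^2$, using only $d^2$ observations gives the error bound $q^{-1/2}\log^Cd$. Hence the rate (1) holds whenever $n$ is at most the number of weights.

**Theorem 2 (Prediction consistency).** *If $\delta_n\le1$, then with probability at least $1-1/d$,*

$$\sup_{\|u\|=1}\|u^\top(f_{\hat\theta}-f_\theta)\|_{L^2(P_x)}\le\delta_n\log^Cd.$$

This covers every output direction at once. The general forward-stability bound of Kim, Sun and Liang (2026) would cost a factor $\sqrt d$ here.

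### 3.3 Limits of Sublinear DNNs

**Theorem 3 (Lower bound).** *Suppose Assumptions 1 and 2 hold. There is $c>0$ such that the following hold for every $n$, with $\delta=c\min\{1,\epsilon_n\}$, even if the $\Sigma_l$ are known.*

*(i) For each $l\le h$ and every estimator $\hat F$,*
$$\mathbb P\Big\{\min_\Pi\|\Pi\hat F\Pi^\top-W_l^\top W_l\|\le\delta\Big\}\le\tfrac13,$$
*where $\Pi$ ranges over signed permutations.*

*(ii) Suppose $\Sigma_1=I+b\,\xi\xi^\top$, where $\|\xi\|=1$ and $1+b\ge2(1+\sqrt{d_0/d_1})^2$. With probability tending to one, the leading eigenvector $v$ of $W_1^\top W_1$ has eigengap at least $1/2$. Nevertheless, every estimator $\hat v$ satisfies*
$$\mathbb P\Big\{\min_\pm\|\hat v\pm v\|\le\delta\Big\}\le\tfrac13.$$

Since $\|W_l\|\le C$ with probability tending to one, part (i) gives a lower bound of the same order for $d_{\rm op}$. Part (ii) applies, for example, when $d_0=d_1$, $b=7$ and $K=8$.

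## 4 Structure Analysis for Over-Parameterized DNNs

Theorems 1 and 3 give the complete picture for polynomially growing architectures.

**Corollary 1.** *Let $d\asymp n^a$ and $q\asymp n^b$, with $a\ge1/2$ and $0\le b\le a$. The matrices $W_l^\top W_l$ can all be estimated consistently in operator norm, up to the neuron symmetries, if and only if $2a<1+b$.*

| Output dimension | Optimal error, up to logarithms | Consistent range within $a\ge1/2$ |
|---|---|---|
| $q\asymp d$ | $\min\{1,\sqrt{d/n}\}$ | $a<1$ |
| $q\asymp\sqrt d$ | $\min\{1,d^{3/4}/\sqrt n\}$ | $a<2/3$ |
| $q\asymp1$ | $1$ | none |

The first row is the sublinear condition. The last row shows that sublinearity and an eigengap alone cannot guarantee consistency. For example, a scalar-output network of width $n^{2/3}$ is sublinear, yet the feature in Theorem 3(ii) cannot be estimated consistently.

## 5 Conclusion

For deep random networks, we have determined the optimal operator-norm rate of feature learning, up to logarithms, throughout the over-parameterized regime. The deciding comparison is between the number of weights and the number $nq$ of observed responses.

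The results require Gaussian inputs, proportional widths, fixed depth, no biases and an odd smooth activation. They are statistical: the neuron step is an exhaustive search, and we do not bound the mixing time of Langevin training. We also do not analyze stochastic EM or the unpenalized maximum likelihood estimator.

---

# APPENDIX

## A Theoretical Proofs

### A.1 Useful Lemmas

We use three standard tools.

**(T1)** Bounds of the form $\lesssim$ pass to sums, products, conditional expectations and maxima of polynomially many terms. Suppose $\xi(\theta,x)\lesssim a$. Markov's inequality at all integers $p\ge\log d$ shows that, outside a set of $\theta$ of probability $2d^{-4}$, we have $\xi(\theta,\cdot)\lesssim a$ as a function of $x$ alone.

**(T2)** For a vector-valued $C^1$ function $F$ of a standard Gaussian vector, the Gaussian Poincaré inequality (Pisier, 1986) gives

$$\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla F\|_F\big\|_{L^p}.$$

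In particular, *an odd function whose gradient is $\lesssim a$ is itself $\lesssim a$*. For a function of the weights, the right side gains a factor $\tau$.

**(T3)** Let $Y_s$ be independent matrices of dimensions $O(d)$, and put $v=\|\sum\mathbb EY_sY_s^\top\|+\|\sum\mathbb EY_s^\top Y_s\|$. Then

$$\Big\|\,\big\|\textstyle\sum_s(Y_s-\mathbb EY_s)\big\|\,\Big\|_{L^p}\le C(p+\log d)\Big(\sqrt v+\big\|\max_s\|Y_s\|\big\|_{L^p}\Big).$$

This is Theorem A.1 of Chen et al. (2012), after symmetrization and Hermitian dilation.

*Derivatives.* Stack the pre-activations in $z\in\mathbb R^N$. Then $z=\mathsf W\Psi(z)+\mathsf W_{\rm in}x$ and $f=\mathsf W_{\rm out}\Psi(z)$, where $\mathsf W$ is strictly block lower triangular. With $D=\operatorname{diag}\Psi'(z)$, define

$$V=(I-\mathsf WD)^{-1}\mathsf W_{\rm in},\qquad J=(I-\mathsf WD)^{-1}\mathsf W,\qquad G=\mathsf W_{\rm out}(I-D\mathsf W)^{-1}.$$

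The row $V_i$ is the gradient of $z_i$. The entry $J_{ij}$ and the column $G_j$ are the derivatives of $z_i$ and $f$ with respect to the output of neuron $j$. We have $J_{ij}=0$ unless $i$ lies in a later layer than $j$. All three matrices are even in $x$, and their norms are bounded by a polynomial in the $\|W_l\|$.

Write $\Psi''$ and $\Psi'''$ for the vectors $\Psi''(z)$ and $\Psi'''(z)$, and $\odot$ for the entrywise product. Differentiating the inverses gives, for fixed vectors $s,t$,

$$\begin{aligned}
\nabla(s^\top Jt)&=V^\top(\Psi''\odot J^\top s\odot Jt),\\
\nabla(s^\top Vt)&=V^\top(\Psi''\odot J^\top s\odot Vt),\\
\nabla(s^\top Gt)&=V^\top(\Psi''\odot G^\top s\odot Jt).
\end{aligned}\tag{A1}$$

With $Q=\partial_wz=Vw$ and entrywise powers, the chain rule gives

$$S:=\partial_w^2z=J(\Psi''\odot Q^2),\qquad U:=\partial_w^3z=J(\Psi'''\odot Q^3+3\Psi''\odot Q\odot S).\tag{A2}$$

Replacing the leading $J$ by $G$ gives $\partial_w^2f$ and $\partial_w^3f$.

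In the next two lemmas, $\theta$ and $x$ are both random.

**Lemma A1 (One random row).** *Let $\omega$ be a row of $W_l$, $l\le h$, and let $X=X_{l-1}$. Let $\psi$ have a bounded continuous derivative, with $\mathbb E\psi(g)=0$. Let $b$ be a vector-valued function of $x,W_1,\dots,W_{l-1}$ with $\|b\|\lesssim1$. Then*

$$\|\mathbb E_x[\psi(\omega^\top X)\,b]\|\lesssim\tau.\tag{A3}$$

*If $\psi$ is even and $b\in\mathbb R^{d_{l-1}}$, then*

$$\mathbb E_x[\psi(\omega^\top X)\,\omega^\top b]\lesssim\tau^2.\tag{A4}$$

*Proof.* Let $s_l^2=X_{l-1}^\top\Sigma_lX_{l-1}/d_{l-1}$. We first show that $s_l^2-1\lesssim\tau$. For $l=1$ this follows from (T2). Given $x,W_1,\dots,W_{l-1}$, we can write $X_l=\Psi(s_l\xi)$ with $\xi$ standard Gaussian. The conditional mean of $s_{l+1}^2$ is $\mathbb E_g\Psi(s_lg)^2\operatorname{tr}\Sigma_{l+1}/d_l=1+\tilde O(\tau)$. Its gradient in $\xi$ has norm at most $Cs_l\|X_l\|/d\lesssim\tau$. Induction proves the claim.

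Next, $X$ is odd and Lipschitz in $x$, so $\|\mathbb E_xXX^\top\|\lesssim1$. For every vector-valued $F$, the Cauchy–Schwarz inequality gives

$$\|\mathbb E_x[FX^\top]\|_F^2\le\|\mathbb E_xXX^\top\|\;\mathbb E_x\|F\|^2.\tag{A5}$$

The mean over $\omega$ of the vector in (A3) has norm at most $C\,\mathbb E_x[|s_l-1|\,\|b\|]\lesssim\tau$. Its Jacobian in $\omega$ is $\mathbb E_x[\psi'\,bX^\top]$, whose Frobenius norm is $\lesssim1$ by (A5). Now (T2) gives (A3).

The expression in (A4) is odd in $\omega$. Its gradient is $\mathbb E_x[\psi\,b]+\mathbb E_x[\psi'\,(\omega^\top b)X]$. This is $\lesssim\tau$ by (A3), (A5) and $\omega^\top b\lesssim\tau$. Apply (T2) once more. ∎

**Lemma A2.** *Uniformly over neurons and hidden layers:*

- *(a) $J_{ij}\lesssim\tau$;*
- *(b) $\langle w_i,w_j\rangle-\delta_{ij}\lesssim\tau$ and $\langle u_i,u_j\rangle-\delta_{ij}\lesssim q^{-1/2}$;*
- *(c) $\mathbb E_x\Psi^{(k)}(z_i)-\mu_k\lesssim\tau$ for $k=3,5$;*
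- *(d) $\|\mathbb E_xV_i-r_iw_i^\top\|+\|\mathbb E_xG_i-\gamma_iu_i\|\lesssim\tau$;*
- *(e) $\|\mathbb E_x[(\Psi''(Z_l)-\mu_3Z_l)\zeta_{(l-1)}^\top]\|\lesssim\tau$.*

*Proof.* The standard bound for Gaussian matrices gives $\|W_l\|\lesssim1$.

(a) A nonzero $J_{ij}$ equals $\omega^\top b$, where $\omega$ is the incoming row of neuron $i$, $b$ is independent of $\omega$, and $\|b\|\lesssim1$.

(b) The quantity $\langle w_i,w_j\rangle$ is an entry of a product of at most $2h$ weight matrices. Its gradient in the weights is $\lesssim1$, so it lies within $\tilde O(\tau)$ of its mean. For $i\ne j$ the mean is zero, by symmetry of the incoming row of the later neuron (either neuron, if the layers agree). For $i=j$ in layer $l$, the mean is $\prod_{l'\le l}\operatorname{tr}\Sigma_{l'}/d_{l'-1}=1+O(\tau)$.

For $i$ in layer $l$, write $u_i=\sqrt{d_l/q}\,W_{h+1}b_i$, with $b_i$ its column of $W_h\cdots W_{l+1}$. Let $j$ be in layer $l'$. Given the hidden layers, $\langle u_i,u_j\rangle$ is an average of $q$ independent products of Gaussian variables. Hence

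$$\langle u_i,u_j\rangle=\frac{\sqrt{d_ld_{l'}}}{d_h}\,b_i^\top\Sigma_{h+1}b_j+\tilde O(q^{-1/2}).$$

Again, $b_i^\top\Sigma_{h+1}b_j$ lies within $\tilde O(\tau)$ of its mean. The mean is zero if $l\ne l'$. If $l=l'$, repeated use of $\mathbb E[W_k^\top AW_k]=\operatorname{tr}(A)\Sigma_k/d_{k-1}$ shows that it is $(d_h/d_l)(1+O(\tau))(\Sigma_{l+1})_{ij}$. Assumption 2 and $\tau\le Cq^{-1/2}$ finish the proof of (b).

(c) Use (A3) with $b=1$ and $\psi=\Psi^{(k)}-\mu_k$.

(d) Let $b_k$ be the derivative of $X_k$ with respect to one input coordinate or one earlier neuron output. Then $b_k=\Psi'(Z_k)\odot W_kb_{k-1}$. Applying (A4) with $\psi=\Psi'-\mu$ in each coordinate gives

$$\|\mathbb E_xb_k-\mu W_k\mathbb E_xb_{k-1}\|\lesssim\tau.$$

Iteration proves the claim for $G_i$. It also gives $\|\mathbb E_x[\partial X_{l-1}/\partial x]-r_lW_{l-1}\cdots W_1\|_F\lesssim1$. Multiplying by the independent incoming row of neuron $i$ gains a factor $\tau$, which proves the claim for $V_i$.

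(e) Condition on the earlier layers. The rows of the matrix are independent copies of

$$\Phi(\omega)=\mathbb E_x[\rho(\omega^\top X_{l-1})\zeta_{(l-1)}],\qquad \rho(t)=\Psi''(t)-\mu_3t.$$

They are centered because $\rho$ is odd. Let $c$ be a unit vector depending only on the earlier layers, and put $F=c^\top\zeta_{(l-1)}$. Then $F$ lies in the Gaussian chaos of order $k\in\{1,3\}$, and $\|\nabla F\|\lesssim1$. Gaussian integration by parts gives

$$c^\top\Phi(\omega)=k^{-1}\mathbb E_x[\rho'(\omega^\top X_{l-1})\,\omega^\top b],\qquad b=(\partial X_{l-1}/\partial x)\nabla F.$$

This is $\lesssim\tau^2$ by (A4). Consequently $\|\Phi\|\lesssim\tau$ and $\|\mathbb E_\omega\Phi\Phi^\top\|\lesssim\tau^4$. Apply (T3) to $\sum_je_j\Phi(\omega_j)^\top$, where the $e_j$ are coordinate vectors. ∎

We call $\theta$ **typical** if $\max_l\|W_l\|\le3K^2$ and (a)–(e) hold with $\theta$ fixed, with the exponents supplied by (T1). By (T1) and the Gaussian norm bound, this has probability at least $1-d^{-2}$.

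For typical $\theta$, the norms of $V,J,G$ are at most $C$, and $\|\sum_iw_iw_i^\top\|\le\Lambda/2$. Moreover, uniformly over fixed $u,w$ of norm at most $2$,

$$V_iw=r_i\langle w_i,w\rangle+\tilde O(\tau),\qquad u^\top G_i=\gamma_i\langle u_i,u\rangle+\tilde O(\tau).\tag{A6}$$

Indeed, (d) controls the means, and (A1) bounds both gradients by $C\max|J_{jk}|\lesssim\tau$.

### A.2 Proof of Lemma 1

Put $Q=Vw$. Integration by parts and (A2) give

$$\mathbb E[u^\top y\,H_3(w^\top x)]=\mathbb E\sum_i(u^\top G_i)\big(\Psi_i'''Q_i^3+3\Psi_i''Q_iS_i\big).$$

We have $\max_i|S_i|\le C\max|J_{jk}|\,\|Q\|^2\lesssim\tau$ and $\sum_i|u^\top G_i||Q_i|\le C$. So the second term is $\tilde O(\tau)$.

In the first term, use (A6) to replace $u^\top G_i$ by $\gamma_i\langle u_i,u\rangle$ and $Q_i$ by $r_i\langle w_i,w\rangle$. The total error is $\tilde O(\tau)$, since $\sum_i(Q_i^2+\langle w_i,w\rangle^2)\le C$. Finally, replace $\mathbb E\Psi_i'''$ by $\mu_3$ using Lemma A2(c). ∎

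### A.3 Proof of Lemma 2

Let $\bar u_i,\bar w_i$ be the normalized true vectors. By Lemma A2(b) and (3), they are within $\eta$ of $u_i,w_i$, and the system $(\lambda_i,\bar u_i,\bar w_i)$ is admissible. Define

$$T_0(u,a,b,c)=\sum_i\lambda_i\langle\bar u_i,u\rangle\langle\bar w_i,a\rangle\langle\bar w_i,b\rangle\langle\bar w_i,c\rangle,$$

and define $T_1$ in the same way from the fitted system. Normalization changes the sum in Lemma 1 by $\tilde O(\gamma q^{-1/2})=\tilde O(\tau)$.

The variance of $u^\top y\,H_3(w^\top x)$ is at most $C$. By Chebyshev's inequality, each block average is within $C\sqrt{d/n}$ of its mean with probability at least $3/4$. Hoeffding's inequality and a union bound give the same accuracy for all medians on $\mathcal N$, with probability at least $1-d^{-3}$.

For large $C_0$, Lemma 1 and (3) show that the normalized true system has criterion value at most $\gamma\eta$. Hence $|(T_0-T_1)(u,w,w,w)|\le2\gamma\eta$ on $\mathcal N$. By polarization, the multilinear norm $t$ of $T_0-T_1$ satisfies $t\le\frac92(2\gamma\eta+4t/40)$. Thus $t\le17\gamma\eta$.

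Fix $j$. Admissibility gives $|T_0(\bar u_j,\bar w_j,\bar w_j,\bar w_j)|\ge c\gamma$. At the same point, $|T_1|\le C\gamma\max_k|\langle\hat w_k,\bar w_j\rangle|$. So for some $k$, the number $\alpha=\langle\hat w_k,\bar w_j\rangle$ satisfies $|\alpha|\ge c$.

Now insert $\bar w_j$ and $\hat w_k$ in the two middle arguments. For unit vectors $u,w$, the terms $i\ne j$ of $T_0(u,\bar w_j,\hat w_k,w)$ contribute at most

$$C\gamma\eta\sum_i|\langle\bar w_i,\hat w_k\rangle\langle\bar w_i,w\rangle|\le C\Lambda\gamma\eta.$$

The terms $i\ne k$ of $T_1$ obey the same bound. Both remaining terms contain the factor $\alpha$, so

$$\|\lambda_j\bar u_j\bar w_j^\top-\hat\lambda_k\hat u_k\hat w_k^\top\|\le C\gamma\eta.$$

All the $\lambda$'s have the same sign and are of order $\gamma$. Therefore $|\hat\lambda_k-\lambda_j|\le C\gamma\eta$, and $(\hat u_k,\hat w_k)$ is within $C\eta$ of $\pm(\bar u_j,\bar w_j)$. Distinct $\bar w_j$ are nearly orthogonal, so $j\mapsto k$ is a bijection. ∎

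### A.4 Proof of Lemma 3

Define the matrices $A_{jm}=\hat u_j^\top G_m$, $Q_{mj}=V_m\hat w_j$ and $S_{mj}=\partial_{\hat w_j}^2z_m$. By (A2),

$$B_j=\sum_mA_{jm}\Psi_m''Q_{mj}^2,\qquad S=J\operatorname{diag}(\Psi'')(Q\odot Q).$$

Admissibility gives $\|Q\|\le C$, and hence $\|S\|\le C$. By (A6), (3), (4) and Lemma A2(b),

$$A=\Gamma+A',\quad\Gamma=\operatorname{diag}(\gamma_j),\qquad\max|A'_{jm}|\lesssim\gamma\eta,\qquad\max|Q_{mj}-r_j\delta_{mj}|\lesssim\eta.\tag{A7}$$

Note also that $\tau\le C\eta$. The function to be bounded is odd in $x$, so by (T2) it suffices to bound its gradient.

**Step 1: the gradient.** By (A1),

$$\nabla\sum_jc_jB_j=V^\top\big\{\Psi'''\odot t^{(1)}+\Psi''\odot(t^{(2)}+2t^{(3)})\big\},\tag{A8}$$

where, with $P=(A\odot Q^\top)\operatorname{diag}(\Psi'')J$,

$$t_m^{(1)}=\sum_jc_jA_{jm}Q_{mj}^2,\qquad t_m^{(2)}=\sum_jc_jA_{jm}S_{mj},\qquad t_m^{(3)}=\sum_jc_jP_{jm}Q_{mj}.$$

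For any matrix $R$, the Cauchy–Schwarz inequality in $j$ gives

$$\sum_m\Big(\sum_jc_jR_{jm}Q_{mj}\Big)^2\le\|Q\|^2\|c\|^2\max_j\|R_{j\cdot}\|^2.\tag{A9}$$

The vectors $t^{(1)}$ and $t^{(3)}$ are linear in $A$. Taking $R=A\odot Q^\top$ and $R=P$ shows that

$$\|t^{(1)}\|+\|t^{(3)}\|\le C\|c\|\max|A_{jm}|,\tag{A10}$$

and this holds with any matrix in place of $A$.

Fix a neuron $k$. Formula (A8) also computes $\nabla\sum_jc_jS_{kj}$, if $A_{jm}$ is replaced by $J_{km}$. In that case $t^{(2)}_m=J_{km}(Sc)_m$. With (A10), this gives, for every $x$ and every vector $a$,

$$\Big\|\sum_ja_j\nabla S_{kj}\Big\|\le C\|a\|\max_m|J_{km}|.\tag{A11}$$

**Step 2: the first term.** By (A7) and (A10), the contribution of $A'$ to $t^{(1)}$ and $t^{(3)}$ has norm $\lesssim\gamma\eta$. The contribution of $\Gamma$ to $t_m^{(1)}$ is $c_m\gamma_mQ_{mm}^2$. Hence

$$\|t^{(1)}-(c_m\beta_m)_m\|\lesssim\gamma\eta.$$

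In (A8), the vector $(c_m\beta_m)_m$ produces exactly the gradient of $\sum_jc_j\beta_j\Psi''(z_j)$.

**Step 3: the third term.** The contribution of $\Gamma$ to $t_m^{(3)}$ is $\sum_jc_j\gamma_jQ_{jj}\Psi_j''J_{jm}Q_{mj}$. By (A9), replacing $Q_{jj}$ with $r_j$ changes this vector by $\tilde O(\gamma\eta)$ in norm. Since $J_{mm}=0$, what remains is

$$s_m=\sum_{j\ne m}c_j\gamma_jr_j\,\Psi_j''J_{jm}Q_{mj}.$$

This function is odd. Its gradient has three parts.

- Differentiating $\Psi_j''$ gives a vector of norm at most $C\gamma\max_{j\ne m}|J_{jm}Q_{mj}|\lesssim\gamma\tau\eta$.
- Differentiating $J_{jm}$ gives the first line of (A1), with $\|s\|\lesssim\gamma\eta$ and $t=e_m$. Its norm is $\lesssim\gamma\eta\tau$.
- Differentiating $Q_{mj}$ gives the second line of (A1), with $s=e_m$ and $t=\sum_jc_j\gamma_jr_j\Psi_j''J_{jm}\hat w_j$. Here $\|t\|\lesssim\gamma\tau$, so the norm is $\lesssim\gamma\tau^2$.

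By (T2), $s_m\lesssim\gamma\eta\tau$. Summing squares over the $N$ neurons gives $\|t^{(3)}\|\lesssim\gamma\eta$.

**Step 4: the second term.** Define $t_{km}=\sum_jc_jA_{jk}S_{mj}$, so that $t_m^{(2)}=t_{mm}$. We claim that

$$t_{km}\lesssim\gamma\tau(\eta+|c_k|).\tag{A12}$$

The function $t_{km}$ is odd, and (A1) gives

$$\nabla t_{km}=\sum_jc_jA_{jk}\nabla S_{mj}+\sum_{i}\Psi_i''\,t_{im}J_{ik}V_i^\top.$$

By (A11) and (A7), the first sum is $\lesssim\gamma\tau(\eta+|c_k|)$. The second sum involves only neurons $i$ in layers after that of $k$, so it vanishes when $k$ is in layer $h$. If (A12) holds for those later layers, its norm is

$$\lesssim\gamma\tau^2\Big(\sum_i(\eta+|c_i|)^2\Big)^{1/2}\le\gamma\tau^2(\eta\sqrt N+1)\le C\gamma\tau\eta.$$

Thus (T2) and downward induction over the $h$ layers prove (A12). It follows that $\|t^{(2)}\|\lesssim\gamma\tau(\eta\sqrt N+1)\le C\gamma\eta$.

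Steps 2–4 bound the required gradient by $\tilde O(\gamma\eta)$. ∎

### A.5 Proof of Lemma 4

Fix neuron $i$ in layer $l$ and use (A2) with $w=w_i$. By (A6) and Lemma A2(b), $Q_m=r_i\delta_{mi}+\tilde O(\tau)$. The coordinates of $S$ and $U$ in layers up to $l$ involve $Q_m$ only for neurons before layer $l$. Restricted to these coordinates, therefore, $\|S\|\lesssim\tau$ and $\|U\|\lesssim\tau^2$.

For $\phi\in\{\Psi,\Psi''\}$ and $m$ in layer $l$, integration by parts gives

$$\mathbb E[\phi(z_m)\zeta_i]=\mathbb E\big[\phi'''(z_m)Q_m^3+3\phi''(z_m)Q_mS_m+\phi'(z_m)U_m\big].$$

For $m=i$, Lemma A2(c) shows that this is $r_i^3\,\mathbb E\phi'''(g)+\tilde O(\tau)$. This proves part 2 and handles the diagonal in part 1. The entries with $m\ne i$ form a vector of norm $\lesssim\tau^2$. So the off-diagonal matrix in part 1 has Frobenius norm $\lesssim\tau$.

Part 3 follows from Lemma A2(e), the identity $Z_l=W_lX_{l-1}$ and part 1. For $l=1$, use $\mathbb Exx^\top=I$ in place of part 1. ∎

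### A.6 Proof of Lemma 5

For tensors $R_i$ and vectors $a_i$, we have the frame inequality

$$\Big\|\sum_iR_i\otimes a_i\Big\|_F^2\le\Big\|\sum_ia_ia_i^\top\Big\|\sum_i\|R_i\|_F^2.\tag{A13}$$

Put $t_j=\hat w_j^\top x$. Then

$$(\partial_{\hat w_j}^*)^2\hat\zeta_i=H_2(t_j)\hat\zeta_i-2t_j\,\partial_{\hat w_j}\hat\zeta_i+\partial_{\hat w_j}^2\hat\zeta_i.$$

By admissibility, the Jacobian of $\hat\zeta$ and the matrices $(\partial_{\hat w_j}\hat\zeta_i)$ and $(\partial^2_{\hat w_j}\hat\zeta_i)$ have operator norm $\lesssim1$. Also $\max_j(|t_j|+|\hat u_j^\top y|)\lesssim1$. So one observation contributes to $\hat M$ the matrix

$$Y=b\,\hat\zeta^\top+Y',\qquad b_j=(\hat u_j^\top y)H_2(t_j),\qquad\|Y'\|\lesssim1.$$

For unit vectors $c$, (T2) gives $c^\top\hat\zeta\lesssim1$ and $c^\top y\lesssim1$. We show that $c^\top b\lesssim1$ as well. Write $c^\top b=y^\top R$, where $R=\sum_jc_jH_2(t_j)\hat u_j$. The vector $R$ is centered, and its Jacobian has Frobenius norm $\lesssim1$ by (A13). Hence $\|R\|\lesssim1$ and $e^\top R\lesssim1$. The function $f^\top R$ is odd, and its gradient

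$$(\partial f/\partial x)^\top R+2\sum_jc_j(\hat u_j^\top f)\,t_j\hat w_j$$

is $\lesssim1$. Thus $c^\top b\lesssim1$.

It follows that $\|Y\|$, $\|\mathbb EYY^\top\|$ and $\|\mathbb EY^\top Y\|$ are all $\lesssim d$. The same bounds hold for $y\hat\zeta^\top$. By (T3), both sampling errors are $\lesssim\sqrt{d/n}+d/n$. Finally, $n\ge d$ because $\epsilon_n\le\log^{-C_1}d$. ∎

### A.7 Proof of Theorem 1

Let $\theta$ be typical. If $\epsilon_n>\log^{-C_1}d$, the error of $\hat\theta=0$ is bounded by a constant, which suffices. Otherwise, condition on a first half of the sample for which Lemma 2 holds. Reordering the fitted neurons or changing their signs acts on $\hat\theta$ by a network symmetry. We may therefore assume (4).

Let $\zeta$ stack the $\zeta_{(l)}$. For coefficients with $\sum c_i^2\le1$,

$$\mathbb E\Big\{\sum_ic_i(\hat\zeta_i-\zeta_i)\Big\}^2=6\Big\|\sum_ic_i(\hat w_i^{\otimes3}-w_i^{\otimes3})\Big\|_F^2\le C\eta^2.$$

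Here we telescoped each difference into three terms and applied (A13). By (T2), unit linear combinations of the coordinates of $\Psi''(z)$ or of $X_h$ have $L^2$ norm at most $C$. Since $M=\mathbb E[B\hat\zeta^\top]$, Lemma 3 now gives

$$\|M-\operatorname{diag}(\beta_j)\,\mathbb E[\Psi''(z)\zeta^\top]\|\lesssim\gamma\eta.$$

Similarly, $\|L-W_{h+1}\mathbb E[X_h\zeta^\top]\|\le C\eta$.

Combine these bounds with Lemmas 4 and 5, (3) and (T1). With probability at least $1-d^{-3}$, for every $j$,

$$|\hat M_{jj}/\hat\lambda_j-r_j^2\mu_5/\mu_3|\le\eta\log^Cd.$$

The values $r_l^2=\mu^{2l-2}$ are distinct constants. For large $C_1$, every neuron is therefore assigned to its correct layer.

On the same event, the $(l,l-1)$ block of $\hat M$ is within $\gamma\eta\log^Cd$ of $\mu_3\beta_l\kappa_{l-1}W_l$. The layer-$h$ block of $\hat L$ is within $\eta\log^Cd$ of $\kappa_hW_{h+1}$. Since $\beta_l\asymp\gamma$, the bound on $d_{\rm op}$ follows. The total failure probability is at most $1/d$. The remaining claims of (i) follow from $\|W_l\|\le3K^2$, Weyl's inequality and the Davis–Kahan theorem.

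For (ii), the stated density is the posterior of $\theta$. Hence $(\tilde\theta,\text{data})$ and $(\theta,\text{data})$ have the same law, and $d_{\rm op}(\hat\theta,\tilde\theta)\le\delta_n$ with probability at least $1-1/d$. Apply the triangle inequality. ∎

### A.8 Proof of Theorem 2

Work on the event in the proof of Theorem 1(i) and align the neurons. Use hats for the fitted network and put $Z_{h+1}=f_\theta$. We show by induction that the Jacobian of $\hat Z_l-Z_l$ has operator norm $\lesssim\delta_n$.

This is immediate for $l=1$. If it holds for $l$, each coordinate of $\hat Z_l-Z_l$ is odd with gradient $\lesssim\delta_n$. By (T1) and (T2),

$$\|\Psi'(\hat Z_l)-\Psi'(Z_l)\|_\infty\le C\|\hat Z_l-Z_l\|_\infty\lesssim\delta_n.$$

The chain rule gives the claim for $l+1$. Finally, apply (T2) to the odd function $u^\top(\hat Z_{h+1}-Z_{h+1})$. ∎

### A.9 Proof of Theorem 3

In each part, we select $\nu$ standard Gaussian coordinates of $W_l$ and write them as $\sqrt{1-t^2}\,\Xi^0+t\,\Xi$, with $\Xi^0$ and $\Xi$ independent and standard Gaussian. The estimator is also given $\Omega$, which consists of all the randomness in $\theta$ except $\Xi$.

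Let $\theta^0$ be obtained by setting $\Xi=0$, and let $\Delta=W_l-W_l^0$. Both constructions below satisfy $\mathbb E\|\Delta\|_F^2\le Ct^2\nu/d$. Average first over $W_{h+1}$, and then use the independence of the other layers and $\|\mathbb EX_{l-1}X_{l-1}^\top\|\le C$. This gives

$$\mathbb E\|f_\theta-f_{\theta^0}\|^2\le\frac{Cq}{d}\,\mathbb E\|\Delta X_{l-1}\|^2\le\frac{Cq\,t^2\nu}{d^2}.$$

Mutual information is at most the mean Kullback–Leibler divergence from the law of the data under $\theta^0$. Therefore

$$I(\Xi;\text{data}\mid\Omega)\le\frac{n}{2\sigma^2}\,\mathbb E\|f_\theta-f_{\theta^0}\|^2\le\frac{Ct^2\nu}{\epsilon_n^2}\le\frac{\nu}{10},$$

if $t$ is a small constant multiple of $\min\{1,\epsilon_n\}$.

Suppose an event $E$ has probability at most $e^{-\nu/2}$ when $\Xi$ is replaced by a copy independent of $(\Omega,\text{data})$. The data processing inequality for the indicator of $E$ gives

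$$\mathbb P(E)\le\frac{\nu/10+\log2}{\nu/2}=\frac15+o(1).\tag{A14}$$

We also use that a ball of radius $\rho\sqrt\nu$ in $\mathbb R^\nu$ has Gaussian measure at most $(C\rho)^\nu$.

(i) Write $W_l=\tilde W\Sigma_l^{1/2}$. Let $\tilde W_a$ and $\tilde W_b$ be the first two blocks of $m=\lfloor d/(4K)\rfloor$ columns of $\tilde W$. Let the columns of $O$ be an orthonormal basis for the range of $\tilde W_a$. Select the $\nu=m^2$ entries of $\sqrt{d_{l-1}}\,O^\top\tilde W_b$.

With probability $1-o(1)$, the smallest singular value of $\tilde W_a$ is at least $1/(4K)$. Let $E$ be the intersection of this event with the event in the theorem. The matrix $(\tilde W_a^\top O)(O^\top\tilde W_b)$ is a block of $\Sigma_l^{-1/2}W_l^\top W_l\Sigma_l^{-1/2}$. So on $E$, for some $\Pi$, the matrix $\Xi$ is within Frobenius distance $C(\delta/t)\sqrt\nu$ of a point determined by $(\Omega,\hat F,\Pi)$.

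If $\delta/t$ is a small constant, each such ball has measure at most $e^{-\nu}$. There are $2^{d_{l-1}}d_{l-1}!\le e^{\nu/2}$ choices of $\Pi$. Now (A14) proves (i).

(ii) Write $W=W_1$ and $a=W\xi/\|W\xi\|$. Then

$$W^\top W=R+ss^\top,\qquad R=W^\top(I-aa^\top)W,\qquad s=W^\top a.$$

The component of $\sqrt{d_0}\,s$ orthogonal to $\xi$ is standard Gaussian and independent of $W\xi$ and $(I-aa^\top)W$. Select its $\nu=d_0-1$ coordinates.

Let $\ell_1\ge\ell_2$ be the two largest eigenvalues of $W^\top W$. With probability $1-o(1)$, we have $\ell_1\le C$ and

$$\|R\|\le\|W(I-\xi\xi^\top)\|^2\le(1+\sqrt{d_1/d_0})^2+\tfrac14,$$
$$\ell_1\ge\|W\xi\|^2\ge(1+b)d_1/d_0-\tfrac14.$$

The condition on $b$ then gives $\ell_1-\|R\|\ge1/2$. Interlacing gives $\ell_2\le\|R\|$, which proves the eigengap claim. Moreover,

$$\langle s,v\rangle^2=\ell_1-v^\top Rv\ge\tfrac12,\qquad s=\frac{\ell_1v-Rv}{\langle s,v\rangle}.$$

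If also $\min_\pm\|\hat v\pm v\|\le\delta$, then $s$ is within $C\delta$ of the span of $\hat v$ and $R\hat v$. Hence $\Xi$ is within $C(\delta/t)\sqrt\nu$ of an affine subspace of dimension at most two, determined by $(\Omega,\hat v)$. This set has Gaussian measure at most $(C\delta/t)^{\nu-2}\le e^{-\nu/2}$ when $\delta/t$ is small. Apply (A14). ∎
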